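# A short proof of the concatenation theorem for Markov chain quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain quasi-Monte Carlo (MCQMC) drives a sampler with a (weakly) completely uniformly distributed array. In their work on coupled Gibbs samplers, Du and He proved that the concatenation of two such arrays is again such an array. Their proof rests on the equivalence between equidistribution of overlapping and of non-overlapping blocks. We prove the theorem in a few lines from the definition. One argument covers deterministic and random arrays, allows any dependence between them, and needs only the total length to grow. We also give a short proof of their bound on the bias correction term, with a smaller constant. Their further claim that the coupled estimator is exactly unbiased is false as stated: for a three-state Gibbs sampler and sample size $N$, the absolute bias is at least $1/(9N)$. We replace that claim with an exact formula for the bias.

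## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $E_\pi[f(X)]$ by averaging $f$ along a chain with stationary distribution $\pi$. The chain is normally driven by independent and identically distributed (IID) uniform numbers. The average has a burn-in bias, and its error typically decays like $N^{-1/2}$.

Glynn and Rhee [4] removed the bias by coupling, and Jacob et al. [5] adapted this idea to Metropolis–Hastings and Gibbs samplers. To reduce the error, Owen and Tribble [8] replaced the IID numbers with completely uniformly distributed (CUD) or weakly CUD (WCUD) sequences, building on Chentsov [2]. Tribble and Owen [10] extended these notions to triangular arrays.

Du and He [3] combined the two approaches. Their driving sequence is assembled from several pieces, and their theorem [3, Theorem 1] states that concatenation preserves the array-(W)CUD property. For deterministic arrays of equal length, this was remarked without proof in [10, Section 4]. The only proof of the general statement that we know is the one in [3]. It passes to non-overlapping blocks in each array, aligns the blocks across the junction, and passes back. This takes three applications of an equivalence theorem, which is quoted as [3, Lemma 3.1] and goes back to [2].

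This paper makes three contributions. First, we prove the concatenation theorem without that equivalence or any other cited result. Second, we shorten the proof of the bound on the bias correction term [3, Proposition 2]. Third, we disprove the unbiasedness assertion in [3, Proposition 1] and prove a corrected version.

The tools are classical. The triangle inequality for discrepancies appears in Kuipers and Niederreiter [7, Chapter 2, Theorem 2.6], and [3] applies it to non-overlapping blocks. Discarding blocks that straddle a junction has been standard in the study of normal numbers since Champernowne [1]. The simplification comes from applying both devices directly to overlapping blocks.

Section 2 fixes the notation, and Section 3 proves the theorem. Section 4 treats the moments of the estimator, Section 5 gives the counterexample, and Section 6 concludes. All statements about [3] refer to its arXiv version of November 2024.

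## 2 Background

### 2.1 Quasi-Monte Carlo

Points $p_1,\dots,p_n$ in the $d$-dimensional unit cube have star discrepancy
$$
D_n^*(p_1,\dots,p_n)=\sup_{z\in(0,1)^d}\left|\frac1n\sum_{i=1}^n 1_{\{p_i\in[0,z)\}}-\prod_{j=1}^d z_j\right|\in[0,1].
$$

### 2.2 Markov chain quasi-Monte Carlo

The *$d$-windows* of a list $\mathbf a=(a_1,\dots,a_n)$ are the tuples $(a_i,\dots,a_{i+d-1})$ for $1\le i\le n-d+1$, counted with multiplicity. For $n\ge d$, let $\mathcal D_d(\mathbf a)$ be their star discrepancy.

**Definition 1** ([10, Definition 6]). Let $\mathbf v_N=(v_{N,1},\dots,v_{N,N})$ be lists in the unit interval, indexed by an infinite set of positive integers $N$. Deterministic lists are *array-CUD* if $\mathcal D_d(\mathbf v_N)\to0$ for every $d\ge1$. Random lists are *array-WCUD* if this convergence holds in probability for every $d\ge1$.

Since $0\le\mathcal D_d\le1$, convergence to zero in probability is equivalent to convergence in mean. Both properties therefore read
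$$
E[\mathcal D_d(\mathbf v_N)]\to0\qquad\text{for every }d\ge1. \tag{1}
$$

### 2.3 The coupled estimator

The method of [3, Algorithm 4] draws $X_0$ and $Y_0$ independently from a law $\pi_0$. It sets $X_t=\phi(X_{t-1},V_t)$, where $\phi$ is one Gibbs sweep and $V_t$ is a row of driving numbers. For burn-in $k$ and sample size $N$, put $m=N+k-1$. The rows $V_k,\dots,V_m$ come from a randomized (W)CUD array. All other rows are IID uniform and independent of that array.

For $t\ge2$, the state $Y_{t-1}$ is coupled to $X_t$ one component at a time. Let $p$ and $q$ be the current full conditional densities for the two chains, and let $x$ be the value just generated for the first chain. The second chain copies $x$ if $p(x)w\le q(x)$, where $w$ is a fresh uniform variable. Otherwise it samples from the density proportional to $(q-p)^+$.

Write $\tau=\inf\{t\ge1:X_t=Y_{t-1}\}$ and $\Delta_t=f(X_t)-f(Y_{t-1})$. The estimator, whose form is due to [5], is
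$$
F_{k:m}=\frac1N\sum_{l=k}^m\Big(f(X_l)+\sum_{t=l+1}^{\tau-1}\Delta_t\Big)=\mathrm{MCMC}_{k:m}+\mathrm{BC}_{k:m}, \tag{2}
$$
where
$$
\mathrm{MCMC}_{k:m}=\frac1N\sum_{l=k}^m f(X_l),\qquad
\mathrm{BC}_{k:m}=\sum_{t=k+1}^{\tau-1}\min\Big(1,\frac{t-k}{N}\Big)\Delta_t .
$$

## 3 Concatenation of driving sequences

**Theorem 1.** *Let $(\mathbf v_N)$ and $(\mathbf u_M)$ be array-(W)CUD. Then the lists*
$$
\mathbf w_K=(v_{N,1},\dots,v_{N,N},u_{M,1},\dots,u_{M,M}),\qquad K=N+M,
$$
*are array-(W)CUD as $K\to\infty$. This holds however $K$ is split into $N$ and $M$, and for any joint law of the two arrays.*

*Proof.* Fix $d$. For a list $\mathbf a$ of length $n$, let
$$
S(\mathbf a)=\sup_{z\in(0,1)^d}\Big|\sum_{p}\Big(1_{\{p\in[0,z)\}}-\prod_{j=1}^d z_j\Big)\Big|,
$$
where $p$ runs over the $d$-windows of $\mathbf a$. Then $S(\mathbf a)\le n$, and $S(\mathbf a)=(n-d+1)\mathcal D_d(\mathbf a)$ for $n\ge d$.

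The windows of $\mathbf w_K$ are those of $\mathbf v_N$, those of $\mathbf u_M$, and at most $d-1$ that cross the junction. Each summand has absolute value at most $1$, so
$$
S(\mathbf w_K)\le S(\mathbf v_N)+S(\mathbf u_M)+d-1. \tag{3}
$$

Let $\epsilon>0$. By (1), $E[S(\mathbf v_N)]=o(N)$ and $E[S(\mathbf u_M)]=o(M)$. Hence there is a constant $c$ such that $E[S(\mathbf v_N)]\le\epsilon N+c$ and $E[S(\mathbf u_M)]\le\epsilon M+c$ for all $N$ and $M$. Now (3) gives
$$
E[S(\mathbf w_K)]\le\epsilon K+2c+d-1.
$$
Thus $E[S(\mathbf w_K)]=o(K)$, which is (1) for $\mathbf w_K$. ∎

The proof in [3] lets both $N$ and $M$ tend to infinity. Here either may stay bounded, as the length of a fixed burn-in does.

The same count handles the rows appended when $\tau>m$, whose number is random and depends on the array. Adding $L$ arbitrary entries at the ends of $\mathbf v_N$, with $N\ge d$, creates $L$ new windows. The extended list therefore has discrepancy at most $\mathcal D_d(\mathbf v_N)+L/(N-d+1)$. This bound holds pathwise, and it tends to zero in probability whenever $L/N$ does.

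## 4 Convergence analysis

We next study the estimator (2) under the assumptions that [3] takes from [5]. The processes need not be Markov.

**Assumption 1.** $E[f(X_t)]\to E_\pi[f(X)]$. For some $\eta>0$ and $D<\infty$, both $E|f(X_t)|^{2+\eta}$ and $E|f(Y_t)|^{2+\eta}$ are at most $D$ for all $t\ge0$.

**Assumption 2.** For some $C<\infty$ and $\delta\in(0,1)$, we have $\mathbb P(\tau>t)\le C\delta^t$ for all $t\ge0$.

**Assumption 3.** $X_t=Y_{t-1}$ whenever $t\ge\tau$.

In [3], the moment bound is written for $X_t$ only. It is then also used for $Y_t$, on the premise that the two have the same law. That premise can fail, as Section 5 shows, so we state the bound for both chains.

Put $\hat\delta=\delta^{\eta/(4+2\eta)}$ and $A=2D^{1/(2+\eta)}C^{\eta/(4+2\eta)}$.

**Proposition 1.** *Under Assumptions 1–3, for all $k\ge0$ and $N\ge1$,*
$$
E[\mathrm{BC}_{k:m}^2]\le\frac{A^2\hat\delta^2}{(1-\hat\delta)^4}\cdot\frac{\hat\delta^{2k}}{N^2}.
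$$

*Proof.* Since $\Delta_t=\Delta_t1_{\{\tau>t\}}$, Hölder's inequality gives
$$
\|\Delta_t\|_2\le\|\Delta_t\|_{2+\eta}\,\mathbb P(\tau>t)^{\eta/(4+2\eta)}\le A\hat\delta^t. \tag{4}
$$
By Minkowski's inequality and $\min(1,j/N)\le j/N$,
$$
\|\mathrm{BC}_{k:m}\|_2\le\sum_{j\ge1}\frac jN\,A\hat\delta^{k+j}=\frac{A\hat\delta^{k+1}}{N(1-\hat\delta)^2}.\qquad ∎
$$

The constant is less than one third of the constant $C_\delta$ in [3, Proposition 2]. Estimate (4) is from [5], and the same series is summed in [3, Lemma 4.1]. Bounding all the weights at once removes the case distinction and the maximization that follow there. Wang and Wang [11] and Papp and Power [9] use Minkowski's inequality for related moment bounds.

**Proposition 2.** *Under Assumptions 1–3, $F_{k:m}$ has finite variance, the number of iterations $\max(m,\tau)$ has finite mean, and*
$$
E[F_{k:m}]-E_\pi[f(X)]=\frac1N\sum_{l=k}^m\sum_{t=l}^\infty\big(E[f(X_t)]-E[f(Y_t)]\big). \tag{5}
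$$
*In particular, $F_{k:m}$ is unbiased if $E[f(X_t)]=E[f(Y_t)]$ for all $t\ge k$.*

*Proof.* The variance is finite by Assumption 1 and Proposition 1, and $E[\tau]<\infty$ by Assumption 2. For $T>l$,
$$
f(X_l)+\sum_{t=l+1}^T\Delta_t=f(X_T)+\sum_{t=l}^{T-1}\big(f(X_t)-f(Y_t)\big).
$$
By (4), the left side converges in $L^2$ to the $l$-th summand in (2). Take expectations, let $T\to\infty$, and average over $l$. ∎

With IID rows, $X_t$ and $Y_t$ have the same law, and we recover the unbiasedness result of [5]. Du and He argue that a randomized array leaves these laws unchanged because each of its rows is uniform. However, the law of $X_t$ depends on the *joint* law of $V_1,\dots,V_t$. The next section shows that (5) need not vanish.

## 5 A three-state Gibbs sampler

Let $\pi$ be uniform on $\{(0,0),(0,1),(1,0)\}$ and let $f(x,y)=x$, so that $E_\pi[f(X)]=1/3$. Each row $V_t$ has two entries. Call their leading binary digits $(a_t,b_t)$ the *pattern* of the row. Sampling the full conditionals by inversion gives $X_t=(x_t,y_t)$ with
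$$
x_t=a_t(1-y_{t-1}),\qquad y_t=b_t(1-x_t).
$$
Pattern $11$ leaves $y$ unchanged. We call the other patterns *resets*: $01$ sets $y=1$, while $00$ and $10$ set $y=0$.

Write $Y_{t-1}=(x_t',y_t')$ and let $t\ge2$. If $y_{t-1}=y'_{t-1}$, the coupling of Section 2.3 gives $X_t=Y_{t-1}$. Otherwise, at most one acceptance test in the sweep has a random outcome, and that test rejects with probability $1/2$. Represent these rejections by IID fair bits $c_t$, independent of the rows and the initial states. The transitions are then as follows.

**Table 1.** One coupled sweep from a disagreement.

| $(y_{t-1},y'_{t-1})$ | $X_t$ | $Y_{t-1}$ | $\Delta_t$ | $y_t\ne y_t'$ exactly when |
|---|---|---|---|---|
| $(1,0)$ | $(0,\ b_t)$ | $(c_t,\ b_t(1-c_t))$ | $-c_t$ | $b_t=c_t=1$ |
| $(0,1)$ | $(a_t,\ (1-a_t)b_t)$ | $(0,\ (1-a_t)b_t+a_tc_t)$ | $a_t$ | $a_t=c_t=1$ |

A disagreement that survives a sweep keeps its type, $(1,0)$ or $(0,1)$.

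Assumptions 1–3 hold for every choice of array, with constants independent of $k$ and $N$:

- We have $0\le f\le1$. For $t>m$ the rows are IID, so $E[y_t]=\frac14+\frac14E[y_{t-1}]$ and $E[x_t]=\frac12(1-E[y_{t-1}])$. Both tend to $1/3$.
- For $t\ge2$, the event $\tau>t$ forces $c_2=\dots=c_{t-1}=1$. Hence $\mathbb P(\tau>t)\le4\cdot2^{-t}$ for all $t\ge0$.
- Equal states remain equal by construction.

### 5.1 Liao's method

Liao's method, as used in [3], puts a low-discrepancy point set in uniformly random order and adds one uniform shift modulo $1$ to all the points. If the star discrepancies of the point sets tend to zero, the resulting driving sequence is array-WCUD [10, Section 5 and Lemma 2].

Let $\xi_1,\dots,\xi_n$ be the first $n$ points of a two-dimensional Sobol' sequence. We use the $N=4n$ points $(\xi_i+e)/2$ with $e\in\{0,1\}^2$. An anchored box meets each quadrant in a box anchored at that quadrant's lower corner, so the star discrepancy of this set is at most that of the $\xi_i$.

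The set is invariant modulo $1$ under translation by $(1/2,0)$ and $(0,1/2)$. After any shift, each pattern therefore occurs exactly $n$ times. The patterns of $V_k,\dots,V_m$ are a uniformly random arrangement of these $4n$ patterns.

**Proposition 3.** *For this array, with $\pi_0=\pi$, every $k\ge2$ and every $N=4n$,*
$$
E[\mathrm{MCMC}_{k:m}]=\frac13-\frac1{9N}\qquad\text{and}\qquad E[\mathrm{BC}_{k:m}]\le0 .
$$
*Hence $E[F_{k:m}]\le E_\pi[f(X)]-1/(9N)$.*

*Proof.* The burn-in rows are IID, so $y_{k-1}=0$ with probability $2/3$, independently of the array. The sum $\sum_{t=k}^m x_t$ counts the points of pattern $11$ or $10$ that are reached while $y=0$.

Fix a point of pattern $11$. If some reset precedes it in the array, the last such reset is uniform among all $3n$ resets. If none does, then $y$ still equals $y_{k-1}$. In both cases $y=0$ with probability $2/3$.

Now fix a point of pattern $10$. With probability $1/(3n)$ it is the first reset, and then $y=0$ with probability $2/3$. Each other reset is the last reset before it with probability $1/(3n)$, and $2n-1$ of these set $y=0$. Therefore
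$$
E\Big[\sum_{t=k}^m x_t\Big]=n\cdot\frac23+n\cdot\frac{\frac23+2n-1}{3n}=\frac N3-\frac19 .
$$

It remains to treat the correction term. Since $k\ge2$, the states $X_1$ and $Y_0$ have law $\pi$ and are independent of each other and of all later rows. Each type of disagreement thus has probability $2/9$ at time $1$. For $t\ge2$, Table 1 gives
$$
E[\Delta_t]=\frac29\,2^{2-t}\Big(E[a_2\cdots a_t]-\frac12E[b_2\cdots b_{t-1}]\Big),
$$
where an empty product equals $1$.

Given $a_2=\dots=a_{t-1}=1$, an event we may assume has positive probability, the probability that $a_t=1$ is at most $1/2$. Indeed, it is $1/2$ for an IID row, and it is $(2n-j)/(4n-j)$ for the array row $t=k+j$. The sequences $(a_t)$ and $(b_t)$ have the same law, so $E[\Delta_t]\le0$. The weights in $\mathrm{BC}_{k:m}$ are nonnegative, and (4) allows termwise expectation. Hence $E[\mathrm{BC}_{k:m}]\le0$. ∎

By Proposition 1, $E[\mathrm{BC}_{k:m}]=O(1/N)$. The bias in this example is therefore exactly of order $1/N$, and a longer burn-in does not remove it.

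### 5.2 Harase's method

The other construction in [3, Appendix A] applies a random digital shift to a fixed matrix with $N=2^r$ rows, generated by a shift register of maximal period. With two columns, the rows correspond to all $2^r$ register states, including zero. The two leading bits are distinct nonzero linear forms of the state, because the step size is not a multiple of the period. All four patterns therefore occur.

**Proposition 4.** *Let $N$ be a power of $2$, and let $V_k,\dots,V_m$ be a random digital shift of a fixed matrix containing all four patterns. If $X_0=Y_0=(0,0)$ and $k\ge2$, then $E[F_{k:m}]\ne1/3$.*

*Proof.* The shift adds the same two fair bits modulo $2$ to every pattern, so some row of the array has pattern $00$. By Table 1, no disagreement in $y$ survives that row, and hence $\Delta_t=0$ for $t>m$.

It follows that $NF_{k:m}$ is an integer-valued function of finitely many independent fair bits: the burn-in patterns, the two shift bits, and $c_2,\dots,c_m$. Thus $E[F_{k:m}]$ is a dyadic rational, which $1/3$ is not. ∎

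This is the familiar obstruction to simulating probability $1/3$ with a bounded number of fair coin tosses; see Knuth and Yao [6].

## 6 Conclusions and discussions

The concatenation theorem of Du and He follows at full strength from inequality (3), which says that a junction adds at most $d-1$ to the unnormalized discrepancy. Their bound on the bias correction term follows from Hölder's and Minkowski's inequalities, once the moment condition used for the second chain is made explicit.

Their unbiasedness claim cannot be proved as stated, since it fails under both of their randomization schemes. Proposition 2 retains finite variance and a finite expected number of iterations, and it identifies the bias exactly. The counterexample does not determine the size of the bias in the regression experiments of [3], nor does it dispute the variance reductions reported there. It does show that the variance across independent replications need not equal the mean square error.
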